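\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{corol}[prop]{Corollary}
\newtheorem{theo}[prop]{Theorem}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Var{\mathrm{Var}}
\def\eps{\varepsilon}
\def\bF{\overline{F}}
\def\bc{\bar{c}}
\def\tc{\tilde{c}}
\def\cC{{\mathcal C}}
\def\etal{{\em et al.}}
\newcommand\ind[1]{\mathbf{1}_{\{#1\}}}

\title[A Variable $M/G/1$ Processor Sharing Queue]{A Variable $\mathbf{M/G/1}$ Processor Sharing Queue:\\ The Error of the Reduced Service Rate Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A link shared by elastic flows and unresponsive traffic is modeled by an $M/G/1$ processor sharing queue whose capacity is a bounded stationary process, independent of the flows. We study the error made when this capacity is replaced by its mean, for every flow size distribution with a given finite mean. Suppose first that the Poisson equation of the environment has a bounded solution, as for a finite irreducible Markov chain. We give an explicit formula for the mean number of flows, with a remainder bounded independently of the load and of the size distribution. If in addition the capacity has positive asymptotic variance, the relative error on the mean vanishes in heavy traffic if and only if the sizes have infinite variance and, for power tails, the absolute error stays bounded if and only if the tail index is less than $3/2$. Suppose next that the capacity always exceeds the offered traffic, with no mixing assumption. We prove that all factorial moments of the number of flows are at most their quasi-stationary values, again for every size distribution.
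\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
This paper deals with an $M/G/1$ processor sharing queue whose capacity is a bounded function of a stationary environment $(X(t))$. This is the usual flow level model of a link on which file transfers share the bandwidth left over by streaming traffic. Such a link is often dimensioned with the reduced service rate (RSR) approximation, in which the capacity is replaced by its mean $\bc$. The number of flows $L$ is then geometric with mean $\rho/(1-\rho)$, where $\rho$ is the load, whatever the distribution of the flow sizes. The question is how far this is from the truth.

Antunes, Fricker, Guillemin and Robert~\cite{AFGR} examined it for exponential sizes and a capacity $\mu+\eps p(X(t))$. They showed that the approximation of the mean busy period is correct at order $\eps$, and that the covariance of the environment enters at order $\eps^2$. Their choice of exponential sizes is motivated by the insensitivity of processor sharing. But insensitivity is lost when the capacity varies, and file sizes typically have heavy tails. Litjens and Boucherie~\cite{LB} observed, numerically and in limiting cases, that more variable sizes then give better performance.

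For exponential sizes the model is well understood. N\'u\~nez-Queija~\cite{NQ1,NQ2} computed sojourn time transforms. Grosof \etal~\cite{GHHS} obtained the mean queue length up to an additive constant when completions are driven by a finite Markov chain. Their tool is the Poisson equation of the chain; see also Hurtado-Lange and Grosof~\cite{HG}. Thorsdottir and Verloop~\cite{TV} proved heavy traffic limits, for the workload when sizes have finite variance and for the queue length when they are exponential. For general sizes, the heavy traffic theorems of Grishechkin~\cite{Gr94}, Gromoll~\cite{Gro} and Lambert \etal~\cite{LSZ} assume a constant capacity and a finite variance. If the variance is infinite, the mean workload is infinite and gives no control of $\E(L)$.

Another line of work compares the queue with its quasi-stationary version, in which the environment is frozen. It starts with Rolski's bound~\cite{Rol} for the workload, and was carried over to processor sharing by Delcoigne \etal~\cite{DPR} and, in a model where each flow has its own environment, by Bonald \etal~\cite{BBP}. These comparisons rely on convexity and supermodularity. To our knowledge, they reach the number of flows only under a restriction on the sizes, such as a concave distribution function.

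Here the flow size $\sigma$ is only required to have a finite mean, which is taken as the unit of work. The main result, Theorem~\ref{main}, assumes that the Poisson equation of the environment has a bounded solution, with oscillation $\Theta$. It states that, for all $\rho<1$,
\begin{equation}\label{intro}
\left|\E(L)-\frac{\rho}{1-\rho}-\frac{\rho^2 v}{\pi\bc}\int_0^\infty\left|\frac{\varphi(\omega)}{1-\rho\varphi(\omega)}\right|^2d\omega\right|\le 7\rho\,\Theta ,
\end{equation}
where $v$ is the asymptotic variance of the capacity and $\varphi$ is the Fourier transform of $y\mapsto\P(\sigma>y)$ on $\R_+$. The capacity may fall below the offered traffic, and may vanish. When $v>0$, two thresholds appear as $\rho\uparrow1$. The relative error of the RSR approximation of $\E(L)$ tends to zero exactly when $\E(\sigma^2)=\infty$. For a tail of order $y^{-\gamma}$, the absolute error remains bounded exactly when $\gamma<3/2$. In contrast, the exponential model predicts an error of order $1/(1-\rho)$.

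The assumption behind~\eqref{intro} covers finite irreducible Markov chains but not, in general, Ornstein--Uhlenbeck or long range dependent environments. The second result, Theorem~\ref{qs}, holds in any stationary environment, provided that the capacity exceeds the offered traffic. It establishes the quasi-stationary upper bound for every size distribution, for all factorial moments of $L$ and for the mean transfer time given the size. For small perturbations, we deduce that the RSR error on $\E(L)$ is $O(\eps^2)$, uniformly in the size distribution and in the dynamics of the environment.

Both proofs start from rate conservation (see Miyazawa~\cite{Miy}), applied to the cost of draining the queue. For the number of flows this cost is a sum over pairs of flows, as in the sample path formula of Brandt and Brandt~\cite{BB}. The Poisson equation is used as in~\cite{GHHS}. The new step in~\eqref{intro} is that the remainder involves a centered quantity which, by the Cauchy--Schwarz inequality, is bounded on one side by an absolute constant. The quasi-stationary bound comes from a cone of increasing functions preserved by the balance equations, which takes the place of convexity.

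Section~\ref{model} sets up the model and the balance equations. Section~\ref{allloads} proves~\eqref{intro} and an estimate for the distribution of $L$. Section~\ref{qssec} proves the quasi-stationary bound. Section~\ref{appli} treats heavy traffic, small perturbations, and fast and slow environments. The renewal computations are collected in the Appendix.

\section{Model}\label{model}
\subsection{Notation and Assumptions}
Flows arrive at the points $(t_i)$ of a Poisson process on $\R$ with rate $\lambda>0$. Their sizes $(\sigma_i)$ are independent copies of a variable $\sigma>0$ with $\E(\sigma)=1$. We set $\bF(y)=\P(\sigma>y)$ for $y\ge0$ and $\bF(y)=0$ for $y<0$, so that $\bF$ is a probability density.

The environment $(X(t),t\in\R)$ is a measurable stationary process, independent of the flows. The capacity $c(t)$ is a measurable function of $X(t)$, and is shared equally among the flows present. Put
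\[
\bc=\E(c(0)),\qquad \tc(t)=c(t)-\bc,\qquad \rho=\lambda/\bc .
\]
It is always assumed that
\begin{equation}
0\le c(t)\le c_{\max}<\infty\quad\text{and}\quad\rho<1,\tag{$\mathrm{H_1}$}
\end{equation}
and that at least one of the following two conditions holds.
\begin{itemize}
\item[($\mathrm{H_2}$)] There is a bounded measurable function $\theta(t)$ of $X(t)$ such that
\[
M(t)=\theta(t)-\theta(0)+\int_0^t\tc(s)\,ds,\qquad t\ge0,
\]
is a c\`adl\`ag martingale for the filtration generated by $(X(s),s\le t)$.
\item[($\mathrm{H_3}$)] $\P(c(0)>\lambda)=1$.
\end{itemize}
Under ($\mathrm{H_2}$) we write $\Theta=\sup\theta-\inf\theta$, and add a constant to $\theta$ so that $|\theta|\le\Theta/2$. For a Markov environment with generator $Q$, the condition asks for a bounded solution of the Poisson equation $Q\theta=\bc-c$. It holds for finite irreducible chains and for uniformly ergodic Feller processes, with the function $x\mapsto\int_0^\infty\E_x(\tc(t))\,dt$. It also holds for a periodic capacity with a uniform phase. Inside an expectation, a stationary process written without its argument is evaluated at time $0$.

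\begin{lem}\label{variance}
Under $(\mathrm{H_2})$,
\[
v\stackrel{\mathrm{def}}{=}\lim_{T\to\infty}\frac1T\Var\left(\int_0^Tc(t)\,dt\right)=2\E(\theta\tc).
\]
\end{lem}
\begin{proof}
Since $\E(\tc(0)M(t))=0$, the variance equals
\[
2\int_0^T\E\big[\tc(0)(\theta(0)-\theta(t))\big]dt
=2T\,\E(\theta\tc)-2\E\left(\theta(0)\int_{-T}^0\tc(t)\,dt\right).
\]
It is therefore $O(T)$, and then the last term is $O(\sqrt T)$.
\end{proof}

Under either ($\mathrm{H_2}$) or ($\mathrm{H_3}$), the almost sure limit of $T^{-1}\int_{-T}^0c(t)\,dt$ thus exceeds $\lambda$. Loynes' construction gives a finite stationary workload, which reaches zero at arbitrarily remote past instants. Running the queue from these instants defines the stationary queue with variable capacity, called the V-Queue.

A state $\xi$ is a finite family of pairs $(r_i,s_i)$, the residual and initial sizes of the flows present. Their number is $L(\xi)$, and the empty state is $\emptyset$. The state of the V-Queue at time $t$ is $\xi(t)$. For a function $g$ of the state, $\E(g)$ and $\E(cg)$ stand for $\E[g(\xi(0))]$ and $\E[c(0)g(\xi(0))]$.

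The queue with a constant capacity $k>\lambda$ is called the S-Queue with capacity $k$. Its number of flows is geometric with parameter $\lambda/k$, and a flow of size $s$ has mean sojourn time $s/(k-\lambda)$; see Kelly~\cite{Kel}.

Write $\xi'\le\xi$ if $\xi'$ is obtained from $\xi$ by removing flows and decreasing residual sizes.

\begin{lem}\label{mono}
If two stationary queues are fed by the same flows and have capacities $c'\ge c$, then $\xi'(t)\le\xi(t)$ for all $t$.
\end{lem}
\begin{proof}
The workloads are ordered, so the faster queue is empty whenever the slower one is. Start from such an instant. If the order holds just after an arrival or a departure in either queue, then $L'\le L$ until the next such event. A flow present in the faster queue is meanwhile served at rate $c'/L'\ge c/L$, so the order persists. Arrivals preserve it.
\end{proof}

\subsection{Adding Flows and Draining the Queue}
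Let $\xi\oplus s$ be the state $\xi$ with an additional flow $(s,s)$. Let $\xi-y$ be obtained by subtracting $y$ from each residual size and removing the completed flows. For a measurable $g$ which is bounded on each set $\{L\le n\}$, define
\[
Ug(\xi)=\int_0^\infty L(\xi-y)\,g(\xi-y)\,dy .
\]
This is the time integral of $g$ while the queue drains at unit capacity, without arrivals. Define also
\[
Dh(\xi)=\E\big[h(\xi\oplus\sigma)\big]-h(\xi),\qquad K=DU .
\]
If $g(\emptyset)=0$, then along any path of the queue
\begin{equation}\label{path}
Ug(\xi(T))-Ug(\xi(0))=\sum_{0<t_i\le T}\big[Ug(\xi(t_i))-Ug(\xi(t_i-))\big]-\int_0^Tc(t)g(\xi(t))\,dt .
\end{equation}

Let $\cC$ be the set of finite sums of functions of the form
\begin{equation}\label{tuple}
\xi\mapsto\sum_{i_1,\dots,i_n\text{ distinct}}f\big((r_{i_1},s_{i_1}),\dots,(r_{i_n},s_{i_n})\big),\qquad n\ge1,
\end{equation}
where the kernel $f$ is measurable, bounded, non-negative, and non-decreasing in each residual size. A function in $\cC$ vanishes at $\emptyset$, is non-decreasing for $\le$, and is bounded by a polynomial in $L$.

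\begin{lem}\label{cone}
If $g\in\cC$, then $Ug$ is non-decreasing and $Kg=b+g_1$, with a constant $b\ge0$ and $g_1\in\cC$.
\end{lem}
\begin{proof}
Let $g$ be of the form~\eqref{tuple}. Writing $L=n+(L-n)$ shows that $Lg$ is the sum of $ng$ and of a sum over $(n+1)$-tuples with the same kernel. Hence $Lg\in\cC$. Integration in $y$ replaces each kernel $f$ of $Lg$ by
\[
\int_0^{\min_j r_j}f\big((r_j-y,s_j)_j\big)\,dy .
\]
This new kernel is non-negative, non-decreasing in each $r_j$, and at most $\|f\|_\infty\min_jr_j$. The operator $D$ retains the tuples containing the added flow, and averages over its size. The resulting kernels are non-negative, non-decreasing, and bounded by $\|f\|_\infty\E(\sigma)$. The tuple consisting of the added flow alone gives $b$.
\end{proof}

\begin{lem}[Balance equation]\label{balance}
The relation
\[
\E(cg)=\lambda\,\E(Kg)
\]
holds in $[0,\infty]$ for $g\in\cC$. It also holds if $g$ is bounded, $g(\emptyset)=0$ and $|Ug(\xi\oplus s)-Ug(\xi)|\le Cs$ for some constant $C$.
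\end{lem}
\begin{proof}
If two real random variables $V_0,V_1$ have the same law, then $\E(V_1-V_0)^+=\E(V_1-V_0)^-$. Indeed this is clear after both are truncated at $\pm n$, and the positive and negative parts of the truncated difference increase with $n$. Consequently, if $V_1-V_0=B_1-B_2$ where $B_1,B_2$ are both non-negative or both integrable, then $\E(B_1)=\E(B_2)$.

Apply this to~\eqref{path} with $T=1$. The integral has mean $\E(cg)$. By the compensation formula for the marked Poisson process, conditionally on the environment, the sum has mean $\lambda\E(Kg)$.
\end{proof}

\section{Number of Flows: An Estimate at All Loads}\label{allloads}
In this section ($\mathrm{H_1}$) and ($\mathrm{H_2}$) are assumed. Define
\[
R=\sum_{n\ge1}\rho^{n-1}\bF^{*n},\qquad A(r)=\int_\R R(y)R(y+r)\,dy,\qquad I(\rho)=A(0).
\]
With $\varphi(\omega)=\int_0^\infty e^{i\omega y}\bF(y)\,dy$, Plancherel's formula gives
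\begin{equation}\label{planch}
I(\rho)=\int_0^\infty R(y)^2\,dy=\frac1\pi\int_0^\infty\left|\frac{\varphi(\omega)}{1-\rho\varphi(\omega)}\right|^2d\omega .
\end{equation}
For $r\ge0$, let
\[
w(r)=2R(r)+2\rho A(r),\qquad\psi(r)=\int_0^rw(u)\,du,\qquad\Psi(\xi)=\sum_i\psi(r_i).
\]
Lemma~\ref{renewal} of the Appendix shows that $\psi$ is bounded, so that $\Psi\in\cC$, and that
\begin{gather}
0\le R\le3,\qquad I(\rho)\le 3/(1-\rho),\label{R3}\\
w(r)=2\bF(r)+\rho\int_0^r\bF(r-u)w(u)\,du+\rho\int_0^\infty\bF(r+u)w(u)\,du,\label{kmr}\\
\E(\psi(\sigma))=2I(\rho),\qquad 1+\rho\int_0^\infty\bF(y)\psi(y)\,dy=\frac1{1-\rho}.\label{mom}
\end{gather}
Equation~\eqref{kmr} is a form of the integral equation of Kleinrock, Muntz and Rodemich~\cite{KMR} for batch arrivals. The function $w$ is a multiple of the covariance density of the Hawkes process~\cite{Haw} with kernel $\rho\bF$.

\begin{lem}\label{poisson}
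One has $K(L+\rho\Psi)=1/(1-\rho)+\Psi$.
\end{lem}
\begin{proof}
Let $f(r)=1+\rho\psi(r)$ for $r>0$ and $f(r)=0$ otherwise. Then
\[
U(L+\rho\Psi)(\xi)=\sum_{i,j}\int_0^{r_j}f(r_i-y)\,dy .
\]
Add a flow of size $\sigma$. Its diagonal term has mean $\int\bF f=1/(1-\rho)$, by~\eqref{mom}. Its two cross terms with a flow of residual size $r$ have total mean
\[
\int_0^r\bF(y)f(r-y)\,dy+\int_0^r\E\big[f(\sigma-y)\big]dy .
\]
Since $\E[f(\sigma-y)]=\bF(y)+\rho\int_0^\infty\bF(y+u)w(u)\,du$, this is the integral over $[0,r]$ of the right-hand side of~\eqref{kmr}. It therefore equals $\psi(r)$.
\end{proof}

Let $(\mathcal F_t)$ be the usual augmentation of the filtration generated by $(X(s),s\le t)$ and by all the arrival times and sizes. The queue is adapted to it and, by independence, $M$ is still a martingale.

\begin{lem}\label{parts}
Let $Y$ be an adapted c\`adl\`ag process such that $Y(0)$ and the total variation of $Y$ on $[0,T]$ are integrable. Then
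\[
\E\int_0^T\tc(t)Y(t)\,dt=\E\int_{(0,T]}\theta(t)\,dY(t)+\E\big[\theta(0)Y(0)-\theta(T)Y(T)\big].
\]
In particular, if $Y(t)=g(\xi(t))$ for the V-Queue, then $\E(\tc g)=\E\int_{(0,1]}\theta\,dY$.
\end{lem}
\begin{proof}
Integration by parts gives
\[
\int_{(0,t]}Y(s-)\,dM(s)=\theta(t)Y(t)-\theta(0)Y(0)-\int_{(0,t]}\theta\,dY+\int_0^t\tc(s) Y(s)\,ds .
\]
The left-hand side is a local martingale. The right-hand side has an integrable supremum on $[0,T]$, since $\theta$ and $\tc$ are bounded. Both sides thus have mean zero.
\end{proof}

As the mean workload may be infinite, the integrability of $L$ needs a proof.

\begin{prop}\label{finite}
The mean number of flows $\E(L)$ is finite.
\end{prop}
\begin{proof}
Let $L^0(t)$ and $\Psi^0(t)$ refer to the queue started empty at time $0$, and put $Y=L^0+\rho\Psi^0$. The variation of $Y$ on $[0,T]$ is at most $2\sum_{0<t_i\le T}(1+\rho\psi(\sigma_i))$, which has mean $O(T)$. The left-hand side of~\eqref{path} is non-negative for $g=L+\rho\Psi$, so Lemma~\ref{poisson} gives
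\[
\E\int_0^Tc(t)Y(t)\,dt\le\frac{\lambda T}{1-\rho}+\lambda\int_0^T\E(\Psi^0(t))\,dt .
\]
All terms are finite and $\lambda=\rho\bc$. Hence
\[
\bc\int_0^T\E(L^0(t))\,dt\le\frac{\lambda T}{1-\rho}-\E\int_0^T\tc(t)Y(t)\,dt=O(T),
\]
by Lemma~\ref{parts}. The queue started empty at time $-t$ coincides at time $0$ with the V-Queue once $t$ is large enough. Fatou's lemma therefore gives $\E(L)\le\liminf_{t\to\infty}\E(L^0(t))<\infty$.
\end{proof}

It follows that $\E(\Psi)<\infty$. The balance equation for $L+\rho\Psi$ can now be rearranged as
\begin{equation}\label{exact}
\bc\,\E(L)=\frac{\lambda}{1-\rho}-\E(\tc L)-\rho\,\E(\tc\Psi).
\end{equation}
It remains to estimate the two covariances.

\begin{lem}\label{cov}
One has $|\E(\tc L)|\le\lambda\Theta$ and $|\E(\tc\Psi)+\rho vI(\rho)|\le6\bc\,\Theta$.
\end{lem}
\begin{proof}
Arrivals and departures both have rate $\lambda$, so the variation of $L(\xi(t))$ on $[0,1]$ has mean at most $2\lambda$. The first bound follows from Lemma~\ref{parts} and $|\theta|\le\Theta/2$.

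Let $\bar w(\xi)=L(\xi)^{-1}\sum_iw(r_i)$, with $\bar w(\emptyset)=0$. The process $\Psi(\xi(t))$ jumps by $\psi(\sigma_i)$ at $t_i$, and otherwise decreases continuously at rate $c(t)\bar w(\xi(t))$. By~\eqref{mom}, stationarity and Lemma~\ref{parts} give respectively
\[
\E(c\bar w)=2\lambda I(\rho),\qquad \E(\tc\Psi)=2\lambda I(\rho)\E(\theta)-\E(\theta c\bar w).
\]
Put $e=\bar w-2\rho I(\rho)$. By Lemma~\ref{variance}, these relations become
\[
\E(ce)=0,\qquad\E(\tc\Psi)=-\rho vI(\rho)-\E(\theta ce).
\]
The Cauchy--Schwarz inequality gives $A(r)\le A(0)$, hence
\[
w(r)-2\rho I(\rho)=2R(r)+2\rho\big(A(r)-A(0)\big)\le6 .
\]
Thus $e\le6$ in every state. Since $ce$ is centered, $\E|ce|=2\E(ce^+)\le12\bc$, and so $|\E(\theta ce)|\le6\bc\,\Theta$.
\end{proof}

Inserting Lemma~\ref{cov} in~\eqref{exact} and dividing by $\bc$ proves the main result.

\begin{theo}\label{main}
Under $(\mathrm{H_1})$ and $(\mathrm{H_2})$, for every size distribution with mean $1$,
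\[
\left|\E(L)-\frac{\rho}{1-\rho}-\frac{\rho^2v}{\bc}\,I(\rho)\right|\le7\rho\,\Theta,
\]
where $I(\rho)$ is given by~\eqref{planch}.
\end{theo}

The correction to the RSR value is a product: the environment enters through $v/\bc$ and the sizes through $I(\rho)$. For exponential sizes, $R(y)=e^{-(1-\rho)y}$ and $I(\rho)=1/(2(1-\rho))$. The same quantity controls the distribution of $L$.

\begin{prop}\label{gf}
Under $(\mathrm{H_1})$ and $(\mathrm{H_2})$, for $0<z<1$,
\[
\left|\E\big(z^L\big)-\frac{1-\rho}{1-\rho z}\right|\le\rho\,\Theta\,\big(1+2\rho I(\rho)\big)(1-z).
\]
\end{prop}
\begin{proof}
Let $\phi(n)=z^n-(1-\rho)/(1-\rho z)$ and $f(n)=n\phi(n)$. The first differences of $f$ are bounded. Its second differences are $z^n[n(1-z)^2-2z(1-z)]$, at most $2(1-z)$ in absolute value.

Consider the queue with capacity $1$ and arrival rate $\rho$, started from $\xi$. Let $H(\xi)$ be the expected integral of $\phi(L)$ until it empties. We use the classical time change $dy=dt/L$; see~\cite{Gr92,LSZ}. It turns the number of flows, up to the emptying time, into the population size $Z_\xi(y)$ of a branching process. The ancestors have lifetimes $r_i$, each individual gives birth at rate $\rho$ while alive, and newborns have independent lifetimes distributed as $\sigma$. The mean population at time $y$ issued from one newborn is $R(y)$. Therefore
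\begin{gather*}
H(\xi)=\E\int_0^\infty f(Z_\xi(y))\,dy,\\
\E(Z_\xi(y))=\sum_i\left(\ind{y<r_i}+\rho\int_0^{r_i}R(y-u)\,du\right).
\end{gather*}
The second formula yields $\int R(y)\E(Z_\xi(y))\,dy=\Psi(\xi)/2$. Together they show that $|H(\xi\oplus s)-H(\xi)|\le Cs$ for some $C$, so that $g=\phi(L)+\rho DH$ is bounded.

As $\phi$ is centered for the geometric law, its expected integral over an idle period and a busy period is zero. This says that $g(\emptyset)=0$. Next, let $(\xi_t,0\le t\le W)$ be the path along which $\xi$ drains at unit capacity. Conditioning on the first arrival gives
\[
H(\xi_t)=\int_t^We^{-\rho(u-t)}\big[\phi(L(\xi_u))+\rho\,\E H(\xi_u\oplus\sigma)\big]du .
\]
Thus $t\mapsto H(\xi_t)$ is absolutely continuous with derivative $-g(\xi_t)$, that is, $H=Ug$. Lemma~\ref{balance} gives $\E(cg)=\lambda\E(DH)$, or equivalently
\begin{equation}\label{stein}
\bc\,\E(\phi(L))=-\E(\tc g).
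\end{equation}

If $\xi'\le\xi$, the branching processes can be coupled so that $Z_{\xi'}\le Z_\xi$. Add to both the same independent family issued from a newborn. The bound on second differences gives
\[
|DH(\xi)-DH(\xi')|\le2(1-z)\int_0^\infty R(y)\,\E\big[Z_\xi(y)-Z_{\xi'}(y)\big]dy ,
\]
and the right-hand side is $(1-z)(\Psi(\xi)-\Psi(\xi'))$. Moreover $\phi$ is $(1-z)$-Lipschitz. The state $\xi(t)$ increases at arrivals and decreases between them. Hence $g(\xi(t))$ is c\`adl\`ag, and its variation is at most $1-z$ times that of $(L+\rho\Psi)(\xi(t))$. On $[0,1]$, the latter has mean at most $2\lambda(1+2\rho I(\rho))$. Lemma~\ref{parts} and~\eqref{stein} complete the proof.
\end{proof}

\section{Number of Flows: The Quasi-Stationary Bound}\label{qssec}
Theorem~\ref{main} loses its precision in a slow environment, where $\Theta$ is large. This section gives a bound which depends only on the law of $c(0)$. The capacity is raised to $c\vee k$ and the level $k$ is increased by small steps. This truncation is suggested by the argument of Crandall and Tartar~\cite{CT} for order preserving maps.

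Fix $g_0\in\cC$. Lemma~\ref{cone} defines constants $b_j\ge0$ and functions $g_j\in\cC$ by
\[
Kg_j=b_j+g_{j+1},\qquad j\ge0 .
\]
For $0<a<1$, let $P_j(a)<\infty$ be the mean of $g_j$ in the S-Queue with capacity $\lambda/a$. For $k>\lambda$, let $G(k)=P_0(\lambda/k)$.

\begin{lem}\label{series}
The function $G$ is smooth and, with $a=\lambda/k$,
\[
\lim_{j\to\infty}a^jP_j(a)=0,\qquad-G'(k)=\frac1k\sum_{j\ge0}a^jP_j(a).
\]
\end{lem}
\begin{proof}
The balance equation reads $P_j(a)=a(b_j+P_{j+1}(a))$. In particular $a^jP_j(a)\le P_0(a)$. For $a<a'<1$, Lemma~\ref{mono} gives
\[
a^jP_j(a)\le a^jP_j(a')\le(a/a')^jP_0(a'),
\]
which tends to $0$. Iterating the balance equation then yields $a^jP_j(a)=\sum_{i\ge j}b_ia^{i+1}$. Thus $P_0$ is a power series, and summation over $j$ gives $aP_0'(a)$.
\end{proof}

The next lemma is the key step. Above the level $k$, additional capacity is never worth more than it is in the S-Queue with capacity $k$.

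\begin{lem}\label{marginal}
Let $k>\lambda$.
\begin{enumerate}
\item If two bounded capacities, both functions of $X(t)$, satisfy $c'\ge c\ge k$, then
\[
\E\big[g_0(\xi)\big]-\E\big[g_0(\xi')\big]\le-G'(k)\,\E(c'-c).
\]
\item If the capacity of the V-Queue satisfies $c\le k$, then
\[
\E\big[g_0(\xi)\big]\ge G(k)-G'(k)(k-\bc).
\]
\end{enumerate}
\end{lem}
\begin{proof}
(1) Feed all queues with the same flows, and let $\hat\xi$ be the state of the S-Queue with capacity $k$. Then $\xi'\le\xi\le\hat\xi$, and $\hat\xi$ is independent of the environment. Put $a=\lambda/k$, $\eta=\E(c'-c)$ and $\Delta_j=\E[g_j(\xi)-g_j(\xi')]$, so that $0\le\Delta_j\le P_j(a)$. Subtracting the two balance equations gives
\begin{equation}\label{diff}
\lambda\Delta_{j+1}=\E\big[c\,(g_j(\xi)-g_j(\xi'))\big]-\E\big[(c'-c)\,g_j(\xi')\big].
\end{equation}
Since $g_j$ is non-decreasing, the first expectation is at least $k\Delta_j$, and the second is at most $\E[(c'-c)g_j(\hat\xi)]=\eta P_j(a)$. Hence
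\[
\Delta_j\le a\Delta_{j+1}+\eta P_j(a)/k .
\]
Iteration and Lemma~\ref{series} give $\Delta_0\le-\eta G'(k)$.

(2) We may assume that $\E[g_0(\xi)]<\infty$. By the balance equation, all the $\E[g_j(\xi)]$ are then finite. Use~\eqref{diff} with $c'\equiv k$, that is, $\xi'=\hat\xi$. The first expectation is now at most $k\Delta_j$ and the second equals $\eta P_j(a)$. Hence $\Delta_j\ge a\Delta_{j+1}+\eta P_j(a)/k$. As every $\Delta_j$ is non-negative, iteration gives $\Delta_0\ge-\eta G'(k)$.
\end{proof}

\begin{theo}[Quasi-stationary bound]\label{qs}
Assume $(\mathrm{H_1})$ and $(\mathrm{H_3})$. For every size distribution with mean $1$ and every $n\ge1$,
\[
\E\binom Ln\le\E\left[\left(\frac{\lambda}{c-\lambda}\right)^n\right].
\]
For almost every $s$ under the law of $\sigma$, the mean sojourn time $T(s)$ of a flow of size $s$ satisfies
\[
T(s)\le s\,\E\left(\frac1{c-\lambda}\right).
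\]
Equality holds in a frozen environment.
\end{theo}
\begin{proof}
Let $\xi^k$ be the state at time $0$ of the queue with capacity $c\vee k$. Take $\lambda<k_0<\dots<k_m=c_{\max}$. Apply Lemma~\ref{marginal}(1) to each pair $c\vee k_j$, $c\vee k_{j+1}$, with $k=k_j$, and sum:
\[
\E\big[g_0(\xi^{k_0})\big]\le G(c_{\max})-\sum_{j<m}G'(k_j)\int_{k_j}^{k_{j+1}}\P(c\le u)\,du .
\]
As the mesh tends to $0$ with $k_0$ fixed, the right-hand side tends to
\[
G(c_{\max})-\int_{k_0}^{c_{\max}}G'(u)\,\P(c\le u)\,du=\E\big[G(c\vee k_0)\big]\le\E\big[G(c)\big].
\]

We now let $k_0\downarrow\lambda$. Let $-\tau\le0$ be an instant at which the workload of the V-Queue reaches zero. By ($\mathrm{H_3}$), the workloads of $\xi(0)$ and $\xi^{k_0}$ differ by at most $\tau(k_0-\lambda)$. Since $\xi^{k_0}\le\xi(0)$, the two states contain the same flows when $k_0$ is close to $\lambda$. If $g_0$ depends only on the initial sizes of the flows present, Fatou's lemma gives $\E(g_0)\le\E[G(c)]$.

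For $g_0=\binom Ln$, one has $G(k)=(\lambda/(k-\lambda))^n$. For $g_0=\sum_i\ind{s_i\in B}$ with $B$ a Borel set, Little's formula gives
\[
\E(g_0)=\lambda\,\E\big[T(\sigma)\ind{\sigma\in B}\big],\qquad G(k)=\frac{\lambda}{k-\lambda}\,\E\big[\sigma\ind{\sigma\in B}\big].
\]
Both inequalities follow. In a frozen environment the V-Queue is an S-Queue conditionally on $X(0)$, which gives equality.
\end{proof}

\section{Applications}\label{appli}
Denote the error of the RSR approximation by
\[
\mathcal E=\E(L)-\frac{\rho}{1-\rho}.
\]
By Little's formula, $\mathcal E/\lambda$ is the error on the mean transfer time. The notation $f\asymp g$ means that $f/g$ stays between two positive constants.

\subsection{Heavy Traffic}
The environment and the size distribution are fixed, and $\lambda\uparrow\bc$. Define
\[
\ell(\omega)=\E\big[\sigma\min(\omega\sigma,1)\big],\qquad\omega>0 .
\]

\begin{corol}[Validity of the RSR approximation]\label{heavy}
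Assume $(\mathrm{H_1})$, $(\mathrm{H_2})$ and $v>0$, and let $\rho\uparrow1$.
\begin{enumerate}
\item With the convention $1/\infty=0$,
\[
(1-\rho)\,\E(L)\longrightarrow1+\frac{v}{\bc\,\E(\sigma^2)} .
\]
The relative error thus vanishes if and only if $\E(\sigma^2)=\infty$. In that case $(1-\rho)L$ also converges in distribution to an exponential variable with mean $1$.
\item The error $\mathcal E$ stays bounded if and only if $\int_0^1\ell(\omega)^{-2}\,d\omega<\infty$.
\item If $\bF(y)\asymp y^{-\gamma}$ at infinity, with $\gamma>1$, then $\mathcal E$ stays bounded if and only if $\gamma<3/2$. Moreover
\[
\mathcal E\asymp\begin{cases}\log\dfrac1{1-\rho}&\text{if }\gamma=3/2,\\[2mm](1-\rho)^{-(2\gamma-3)/(\gamma-1)}&\text{if }3/2<\gamma<2.\end{cases}
\]
\end{enumerate}
\end{corol}
\begin{proof}
The limit of the mean and assertion (2) follow from Theorem~\ref{main} and Lemma~\ref{asym}. If $\E(\sigma^2)=\infty$, take $z=e^{-u(1-\rho)}$ in Proposition~\ref{gf}. Since $(1-\rho)I(\rho)\to0$, the Laplace transform of $(1-\rho)L$ tends to $1/(1+u)$.

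For (3), write
\[
\ell(\omega)=2\omega\int_0^{1/\omega}y\bF(y)\,dy+\int_{1/\omega}^\infty\bF(y)\,dy .
\]
On $(0,1]$, this is of order $\omega^{\gamma-1}$ if $1<\gamma<2$, and is $O(\sqrt\omega)$ if $\gamma\ge2$. The criterion follows from (2). The orders of growth are obtained by splitting the integral in Lemma~\ref{asym} at $\omega=(1-\rho)^{1/(\gamma-1)}$.
\end{proof}

\subsection{Small Perturbations}
Take, as in~\cite{AFGR}, $c(t)=\mu+\eps p(X(t))$, normalized so that $|p|\le1$.

\begin{corol}[First order insensitivity]
If $0\le\eps<\mu-\lambda$, then for every stationary environment and every size distribution with mean $1$,
\[
-\frac{4\lambda\,\eps^2}{(\mu-\lambda-\eps)^3}\le\mathcal E\le\frac{\lambda\,\eps^2\,\Var[p(X(0))]}{(\mu-\lambda-\eps)^3}.
\]
\end{corol}
\begin{proof}
Let $G(k)=\lambda/(k-\lambda)$ and $c_{\max}=\mu+\eps$. Lemma~\ref{marginal}(2) and Theorem~\ref{qs} give
\[
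G(c_{\max})+G'(c_{\max})(\bc-c_{\max})\le\E(L)\le\E[G(c)].
\]
Compare both sides with $G(\bc)$ by Taylor's formula, using $c_{\max}-\bc\le2\eps$ and $0\le G''\le2\lambda/(\mu-\lambda-\eps)^3$ on $[\mu-\eps,\mu+\eps]$.
\end{proof}

The error can be negative. Let $\sigma\equiv1$, and take the periodic capacity for which supplying $y$ units of work takes time $y+\delta\sin(\omega y)/\omega$, where $0<\delta<1$. Shift it by a uniform phase. Then $\bc=1$, and a flow served alone has mean sojourn time
\[
\frac{\omega}{2\pi}\int_0^{2\pi/\omega}(1+\delta\cos\omega y)\int_y^{y+1}(1+\delta\cos\omega u)\,du\,dy=1+\frac{\delta^2\sin\omega}{2\omega}.
\]
This is the limit of $\E(L)/\lambda$ as $\lambda\to0$. Indeed a flow meets another with vanishing probability, and its sojourn time is at most the remaining busy period of the S-Queue with capacity $1/2$, whose second moment stays bounded. For $\omega=3\pi/2$ the limit is below $1$. So $\E(L)$ is not in general a convex functional of the capacity path, and the RSR value is not a lower bound to be paired with Theorem~\ref{qs}.

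\subsection{Fast and Slow Environments}
Replacing $(X(t))$ by $(X(\alpha t))$ divides $v$ and $\Theta$ by $\alpha$. Theorem~\ref{main} and~\eqref{R3} then give an averaging principle which is uniform in the load and in the size distribution.

\begin{corol}
Under $(\mathrm{H_1})$ and $(\mathrm{H_2})$, the number of flows $L_\alpha$ in the environment $(X(\alpha t))$ satisfies
\[
\left|\frac{1-\rho}{\rho}\,\E(L_\alpha)-1\right|\le\frac1\alpha\left(\frac{3v}{\bc}+7\Theta\right).
\]
\end{corol}

In the other direction, suppose that ($\mathrm{H_2}$) holds with $v>0$ and that $\inf c>\lambda$. By Theorem~\ref{qs}, $\E(L_\alpha)$ stays bounded as $\alpha\to0$. Both sides of the inequality in Theorem~\ref{main} are then of order $1/\alpha$, so the linear growth in $\Theta$ of its remainder cannot be improved.

\section{Appendix: Renewal Quantities for the $M/G/1$ Queue}
\begin{lem}\label{renewal}
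The function $\psi$ is bounded, and \eqref{R3}, \eqref{kmr} and \eqref{mom} hold.
\end{lem}
\begin{proof}
Let $(S_n)$ be a random walk from $0$ whose steps have density $\bF$, and let $m(x)=\sum_{n\ge0}\P(S_n\le x)$. The mean number of visits to an interval of length $x$ is at most $m(x)$. With $\sigma$ independent of the walk,
\[
R(y)=\sum_{n\ge0}\rho^n\,\P(y-\sigma<S_n\le y)\le\E(m(\sigma)).
\]
Since $\bF\le1$, the steps stochastically dominate uniform variables on $[0,1]$. For uniform steps, the overshoot above $x$ is conditionally uniform on an interval $[0,u]$ with $u\le1$, so its mean is at most $1/2$. Wald's identity gives $m(x)\le2x+1$, whence $R\le3$. As $\int R=1/(1-\rho)$, this proves~\eqref{R3}.

The function $A$ is even and $\int_\R A=(1-\rho)^{-2}$. Therefore
\begin{equation}\label{mass}
\psi(\infty)=\frac2{1-\rho}+\frac\rho{(1-\rho)^2}.
\end{equation}
Substitute $R=\bF+\rho\bF*R$ in the second factor of the integral defining $A(r)$. For $r\ge0$,
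\begin{align*}
A(r)&=\int_0^\infty\bF(r+u)R(u)\,du+\rho\int_0^\infty\bF(u)A(r-u)\,du\\
&=\frac12\int_0^\infty\bF(r+u)w(u)\,du+\rho\int_0^r\bF(r-u)A(u)\,du .
\end{align*}
Multiplying by $2\rho$ and adding $2R=2\bF+2\rho\bF*R$ gives~\eqref{kmr}. At $r=0$, the same identity gives $2I(\rho)=\int\bF w=\E(\psi(\sigma))$. Finally, integrating~\eqref{kmr} over $\R_+$ yields
\[
(1-\rho)\psi(\infty)=2+\rho\int_0^\infty\bF(y)\psi(y)\,dy .
\]
With~\eqref{mass}, this is the second relation of~\eqref{mom}.
\end{proof}

\begin{lem}\label{asym}
For a fixed size distribution, as $\rho\uparrow1$,
\[
I(\rho)\asymp\int_0^1\frac{d\omega}{(1-\rho+\ell(\omega))^2}\qquad\text{and}\qquad(1-\rho)I(\rho)\longrightarrow\frac1{\E(\sigma^2)}.
\]
\end{lem}
\begin{proof}
For $\omega>0$,
\[
1-\varphi(\omega)=\E\left[\sigma\left(1-\frac{\sin\omega\sigma}{\omega\sigma}\right)\right]-i\,\E\left[\sigma\,\frac{1-\cos\omega\sigma}{\omega\sigma}\right].
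\]
The functions $1-\sin t/t$ and $(1-\cos t)/t$ are non-negative on $(0,\infty)$, and their sum is of order $\min(t,1)$. Hence, uniformly in $\omega>0$ and $1/2\le\rho<1$,
\[
|1-\rho\varphi(\omega)|=|1-\rho+\rho(1-\varphi(\omega))|\asymp1-\rho+\ell(\omega).
\]
The function $\ell$ is non-decreasing with values in $(0,1]$, and $\varphi$ is square integrable. The range $\omega\ge1$ thus contributes $O(1)$ to~\eqref{planch}. Since $|\varphi|\le1$, and $|\varphi|\ge1/2$ near $0$, the first assertion follows.

On the range $\omega\le1$, put $\omega=(1-\rho)t$. This gives
\[
(1-\rho)I(\rho)=\frac1\pi\int_0^{1/(1-\rho)}\left|\frac{(1-\rho)\,\varphi((1-\rho)t)}{1-\rho\varphi((1-\rho)t)}\right|^2dt+O(1-\rho).
\]
As $\ell(\omega)\ge\omega\ell(1)$ on $(0,1]$, the integrand is at most a constant times $(1+\ell(1)t)^{-2}$. If $\E(\sigma^2)=\infty$, then $\ell(\omega)/\omega\to\infty$ as $\omega\downarrow0$, and the integrand tends to $0$. Otherwise $(1-\varphi(\omega))/\omega\to-i\E(\sigma^2)/2$, and the integrand tends to $1/(1+t^2\E(\sigma^2)^2/4)$. Dominated convergence gives the limit in both cases.
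\end{proof}

\end{document}
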